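\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Differential Privacy from Channel Noise: A Sharp Threshold for Deterministic Encoding of Many Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transmission of the outputs of $k$ counting queries on $N$ individuals over a binary symmetric channel with crossover probability $p$. One individual can affect all $k$ counts, the encoder is a deterministic function of the counts, and channel noise is the only source of privacy. With $\lambda=\ln\frac{1-p}{p}$, a separate Gray code for each count gives privacy loss $k\lambda$. We ask how far joint encoding can lower this loss, if the block length is unrestricted and the error need only be $o(N)$ at every value of the counts. The least loss lies between $\frac{k+1}{2}\lambda$ and $(\frac k2+O(\sqrt{k\ln k}))\lambda$, and the upper bound is met at every rate below capacity. The threshold is sharp: for fixed $p$ and $\gamma>0$ and large $k$ and $N$, loss $(\frac12+\gamma)k\lambda$ allows root-mean-square error $O(1/\gamma)$ per count, whereas loss $(\frac12-\gamma)k\lambda$ forces worst-case error $\Omega(N)$. The same leading term holds when privacy is measured after decoding a Hamming code and, with a suitable $\lambda$, on every discrete memoryless channel with positive transition probabilities and distinct rows.
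\end{abstract}

\begin{IEEEkeywords}
Differential privacy, privacy for free, counting queries, robust Gray codes, deterministic rounding, waist inequality.
\end{IEEEkeywords}

\section{Introduction}

Differential privacy (DP) limits the effect that one individual's record can have on the distribution of a released statistic \cite{DMNS}. It is usually enforced by adding noise. For $k$ counting queries, Laplace noise attains any prescribed privacy loss $\epsilon>0$ with error $O(k/\epsilon)$ per count. On a large enough dataset, arbitrarily strong privacy is therefore compatible with negligible relative error.

When the statistic is sent over a noisy channel, one may try to obtain this protection \emph{for free}, by keeping the transmitter deterministic and relying on the channel noise \cite{LS,VS}. Rassouli and Varasteh \cite{RV} considered a single count sent with a Hamming code over a binary symmetric channel (BSC). They showed that the best labeling places consecutive counts at Hamming distance three. The privacy loss after decoding is then close to $3\lambda$ for long codes, where $\lambda$ is the loss incurred by changing one transmitted bit. Their later work \cite{RV2} treats a single count with a randomized transmitter.

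A parallel line of work studies \emph{robust Gray codes}. These change one bit between consecutive integers, so that the loss is $\lambda$, and can still be decoded with small additive error. Building on the use of unary codes in \cite{ALP}, Lolck and Pagh \cite{LP} constructed such codes with positive rate. The rate was improved in \cite{FW} and brought to capacity in \cite{GW,CFGWY}.

All of these constructions arrange the values of one count along a path. A release usually contains many counts, and their values form a $k$-dimensional grid in which one individual can move every coordinate at once. Applying a robust Gray code to each count gives loss $k\lambda$. We know of no better deterministic encoding of the count vector in the literature, and of no lower bound that excludes a loss independent of $k$ on large datasets. In particular, packing bounds for general mechanisms \cite{HT} cannot exclude it, since they also apply to the Laplace mechanism. This paper determines how the privacy available for free depends on $k$.

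The analysis rests on two ideas. First, an encoder that changes at most $d$ symbols between neighbors can preserve at most $2d-1$ dimensions of the grid, however long its codewords are. We prove this by combining Plotkin's averaging argument \cite{Plotkin} with the Hex theorem \cite{Gale}, and we make it quantitative with Gromov's waist inequality \cite{Gromov,Klartag}. Second, two independent randomized roundings of a vector differ, on average, in at most half of the coordinates. We show that a single deterministic rounding can nearly match this on \emph{every} pair of neighbors.

Rounding after a random shift is a standard device \cite{SZ}. Topological limits on deterministic rounding were studied by Vander Woude \emph{et al.} \cite{VW1,VW2}, and their partitions have been used to reduce the randomness of private mechanisms \cite{CSV,GKKM}. Those works control the \emph{number} of rounded values near a point. Privacy from channel noise depends instead on the \emph{Hamming distance} between the encodings of these values.

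The contributions are as follows. First, we show that the least privacy loss compatible with vanishing relative error is $(\frac12+o(1))k\lambda$, and that it is attained at every rate below capacity. Thus joint encoding asymptotically halves the loss, and no sacrifice of rate reduces it further. Second, we show that the error per count jumps from $\Omega(N)$ to a constant as the loss per count crosses $\lambda/2$. Third, we obtain the same leading term in the Hamming-coded model of \cite{RV} and its analogue for other channels, and we find the exact optimum on the BSC for $k\le6$. Throughout, the encoder sees only the query outputs, and accuracy is required at every value of these outputs.

\section{Preliminaries}

\subsection{Differential Privacy and Counting Queries}

A dataset consists of $N$ records, each an arbitrary vector in $\{0,1\}^k$. The query output is their sum $\bx\in[0:N]^k$. Two datasets are neighbors if they differ in one record, and their outputs then satisfy
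\begin{equation}\label{adj}
\|\bx-\bx'\|_\infty\le1.
\end{equation}
Conversely, any two distinct vectors satisfying \eqref{adj} arise in this way, from $N-1$ common records with counts $\min\{x_\ell,x'_\ell,N-1\}$. We call such vectors \emph{neighbors}. The \emph{privacy loss} of a random output $Y$ is the least $\epsilon$ such that $\Pr\{Y=y|\bx\}\le e^\epsilon\Pr\{Y=y|\bx'\}$ for all $y$ and all neighbors $\bx,\bx'$.

An \emph{encoder} is a map $\bc:[0:N]^k\to\{0,1\}^n$, not necessarily injective. Its \emph{rate} is $\frac kn\log_2(N+1)$. Its \emph{sensitivity} $d(\bc)$ is the largest Hamming distance $d_H(\bc(\bx),\bc(\bx'))$ over neighbors. The codeword is sent over a BSC$(p)$ with $p\in(0,\frac12)$, whose capacity is denoted by $C$. Put
\[
\lambda\triangleq\ln\frac{1-p}{p},\qquad Z\triangleq2\sqrt{p(1-p)}<1.
\]
For any inputs $\bu,\bv$ and output $\by$,
\begin{equation}\label{lr}
\Pr\{\by|\bu\}\le e^{\lambda d_H(\bu,\bv)}\Pr\{\by|\bv\},
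\end{equation}
with equality at $\by=\bu$. Hence the privacy loss of the channel output is exactly $\lambda\,d(\bc)$.

An \emph{estimator} is a possibly randomized map from the channel output to $\hat\bx\in\mathbb R^k$. For fixed $k$ and $p$, a \emph{scheme} specifies a block length, an encoder and an estimator for each $N$. Its privacy loss is the limit superior of the losses as $N\to\infty$. It is \emph{accurate} if, for every $\alpha>0$,
\[
\lim_{N\to\infty}\max_{\bx}\Pr\{\|\hat\bx-\bx\|_\infty>\alpha N\,|\,\bx\}=0.
\]
Let $\epsilon_k^*$ be the infimum of the privacy losses of accurate schemes.

\subsection{Robust Gray Codes}

A Gray code is a map $g:[0:M]\to\{0,1\}^{n_0}$ with $d_H(g(j),g(j+1))=1$ for all $j<M$. The simplest example is the unary code $g(j)=1^j0^{M-j}$. By the union and Bhattacharyya bounds, its maximum likelihood (ML) estimate satisfies
\begin{equation}\label{unary}
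\Pr\{|\hat\jmath-j|\ge t\}\le\frac{2Z^t}{1-Z},\qquad t=1,2,\ldots
\end{equation}
For short codes we use the theorem of Guruswami and Wang \cite[Theorem~1]{GW}. For every $R'<C$ there are $A,\kappa>0$ such that, for all large $n_0$, there is a Gray code of length $n_0$ with at least $2^{R'n_0}$ words and a decoder satisfying
\begin{equation}\label{gw}
\Pr\{|\hat\jmath-j|>t\}\le A\left(2^{-\kappa t}+2^{-\kappa n_0}\right)
\end{equation}
for all $j$ and all $t>1$.

\subsection{Two Topological Facts}

\emph{Hex theorem} \cite{Gale}. If $[0,N]^k$ is covered by relatively open sets $\cU_1,\ldots,\cU_k$, some of which may be empty, then some $\cU_j$ contains a path from the facet $z_j=0$ to the facet $z_j=N$. This form follows by applying Gale's $k$-dimensional theorem to a grid whose mesh is small compared with a Lebesgue number of the cover.

\emph{Gaussian waist inequality} \cite{Gromov}, \cite[Theorem~1.1]{Klartag}. Let $\nu_k$ and $B_k$ be the standard Gaussian measure and the closed Euclidean unit ball in $\mathbb R^k$. If $1\le m\le k$ and $f:\mathbb R^k\to\mathbb R^m$ is continuous, then there is $\bv\in\mathbb R^m$ such that
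\begin{equation}\label{waist}
\nu_k\left(f^{-1}(\bv)+sB_k\right)\ge\nu_m(sB_m)\quad\text{for all }s>0.
\end{equation}

\begin{remark}\label{scope}
As in \cite{RV,LP}, the input of the encoder is the query output. Our lower bounds need this assumption. An encoder that reads the records could send the $2^k$ cells of their histogram with separate unary codes. This has sensitivity two, at a block length exponential in $k$.
\end{remark}

\section{Main Results}

We ask (i) whether any accurate scheme has a loss much smaller than $k\lambda$, and (ii) how much rate and accuracy the best loss costs. Three lemmas prepare the answer. The first two hold for any block length and limit what an encoder of low sensitivity can convey. Floors of vectors are taken coordinatewise.

\begin{lemma}\label{lem1}
Let $\mathcal X$ be a finite alphabet, and let $\bc:[0:N]^k\to\mathcal X^n$ have sensitivity at most $d$, where $d\ge1$ is an integer. Then $[0,N]^k$ is covered by $2d$ relatively open sets $\cU_1,\ldots,\cU_{2d}$, with locally constant maps $\bw_j:\cU_j\to\mathcal X^n$, such that
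\[
d_H\big(\bc(\lfloor\bz\rfloor),\bw_j(\bz)\big)\le2d\quad\text{for all }\bz\in\cU_j.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{AppA}.
\end{proof}

\begin{lemma}\label{lem2}
Let $d$ be an integer with $1\le d\le k/2$. For every encoder of sensitivity at most $d$, every estimator and every $t\ge0$,
\begin{equation}\label{conv1}
\min_\bx\Pr\{\|\hat\bx-\bx\|_\infty\le t\,|\,\bx\}\le e^{2d\lambda}\,\frac{2t+1}{N+1}.
\end{equation}
Moreover, if $\frac1N\le\alpha\le\frac14$, then
\begin{multline}\label{conv2}
\min_\bx\Pr\{\|\hat\bx-\bx\|_2\le\alpha N\sqrt k\,|\,\bx\}\\
\le2d\,e^{2d\lambda}\,17^k\,\alpha^{k-2d}.
\end{multline}
\end{lemma}
\begin{proof}
See Appendix~\ref{AppB}.
\end{proof}

The third lemma provides the rounding. Fix an integer $L\ge2$, and put
\[
\Delta\triangleq\sqrt{\tfrac k2\ln\big(2L(k+3)\big)}.
\]
Given a table of shifts $\bth_1,\ldots,\bth_k\in[0:L-1]^k$, define for $\bx\in\mathbb Z^k$ and $a\in[1:k]$
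\begin{align*}
\br_a(\bx)&\triangleq\lfloor(\bx+\bth_a)/L\rfloor,\\
s_a(\bx)&\triangleq\|\br_a(\bx+\one)-\br_a(\bx-\one)\|_1,
\end{align*}
where $\one$ is the all-one vector. Call the index $a$ \emph{admissible at} $\bx$ if
\begin{align}
\|\br_a(\bx)-\bx/L\|_1&\le k/2+\Delta,\label{T1}\\
s_a(\bx)&\le2k/L+\Delta,\label{T2}\\
|\langle\one,\br_a(\bx)-\bx/L\rangle|&\le\Delta,\label{T3}
\end{align}
and, for every $b<a$,
\begin{equation}\label{T4}
\|\br_a(\bx)-\br_b(\bx)\|_1\le\|\bx/L-\br_b(\bx)\|_1+\Delta.
\end{equation}

\begin{lemma}\label{lem3}
With probability at least $1-2^{-k}$, a uniformly random table has an admissible index at every $\bx\in\mathbb Z^k$. Fix such a table, and let $\br(\bx)\triangleq\br_a(\bx)$ for the first index $a$ admissible at $\bx$. Then $r_\ell(\bx)\in\{\lfloor x_\ell/L\rfloor,\lceil x_\ell/L\rceil\}$ for each coordinate $\ell$. For all neighbors $\bx,\bx'$, we have $\|\br(\bx)-\br(\bx')\|_\infty\le1$ and
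\begin{align}
\|\br(\bx)-\br(\bx')\|_1&\le\frac k2+\frac{5k}L+4\Delta,\label{half}\\
|\langle\one,\br(\bx)-\br(\bx')\rangle|&\le\frac kL+2\Delta.\label{bal}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{AppC}.
\end{proof}

The table is fixed once and may be public, so $\br$ is a deterministic map. The lemmas yield our main theorem.

\begin{theorem}\label{main}
Consider deterministic encoding of $k\ge2$ counts over a BSC$(p)$.
\begin{enumerate}
\item[(a)] With an absolute implied constant,
\begin{equation}\label{mainbd}
\left\lceil\frac{k+1}2\right\rceil\lambda\le\epsilon_k^*\le\left(\frac k2+O(\sqrt{k\ln k})\right)\lambda.
\end{equation}
\item[(b)] For every $R\in(0,C)$, the upper bound is met by a scheme that, for all large $N$, has rate at least $R$ and satisfies
\begin{equation}\label{tail}
\Pr\{|\hat x_\ell-x_\ell|>\lceil\sqrt k\,\rceil(t+1)\}\le A(2^{-\kappa t}+N^{-\kappa})
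\end{equation}
for all $\bx$, $\ell$ and $t>1$. Here $A,\kappa>0$ depend only on $p$ and $R$.
\item[(c)] Fix $\gamma\in(0,\frac12)$, put $\alpha=(68e^\lambda)^{-1/(2\gamma)}$, and let $k$ be large in terms of $\gamma$. If $N\ge1/\alpha$, then every encoder with loss at most $(\frac12-\gamma)k\lambda$ and every estimator satisfy
\[
\min_\bx\Pr\{\|\hat\bx-\bx\|_2\le\alpha N\sqrt k\,|\,\bx\}\le2^{-k}.
\]
On the other hand, for every $N$ there are an encoder with loss at most $(\frac12+\gamma)k\lambda$ and an estimator with $\mathbb E(\hat x_\ell-x_\ell)^2\le A_p/\gamma^2$ for all $\bx$ and $\ell$, where $A_p$ depends only on $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are three steps:
\begin{enumerate}
\item An accurate scheme has sensitivity at least $(k+1)/2$ for all large $N$.
\item Loss at most $(\frac12-\gamma)k\lambda$ forces the error stated in (c).
\item Rounding followed by Gray encoding meets all the upper bounds.
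\end{enumerate}

For Step 1, apply \eqref{conv1} with $d=\lfloor k/2\rfloor$ and $t=e^{-k\lambda}N/8$. For large $N$ the right-hand side is at most $\frac12$. An accurate scheme can therefore have sensitivity at most $\lfloor k/2\rfloor$ for only finitely many $N$. Since the sensitivity is an integer, the lower bound in \eqref{mainbd} follows.

For Step 2, let $d=\lfloor(\frac12-\gamma)k\rfloor$, which is at least one for large $k$. We have $\alpha\le\frac14$, $2d\le k\le2^k$ and $k-2d\ge2\gamma k$. The right-hand side of \eqref{conv2} is thus at most $(34e^\lambda\alpha^{2\gamma})^k=2^{-k}$.

For Step 3, let $\br$ be the map of Lemma~\ref{lem3}. It sends $[0:N]^k$ into $[0:M]^k$, where $M=\lceil N/L\rceil$. Given a Gray code $g$ on $[0:M]$, transmit
\begin{equation}\label{enc}
\bc(\bx)=\big(g(r_1(\bx)),\ldots,g(r_k(\bx))\big).
\end{equation}
Since $d_H(g(j),g(j'))\le|j-j'|$, the bound \eqref{half} gives
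\begin{equation}\label{sens}
d(\bc)\le\frac k2+\frac{5k}L+4\Delta.
\end{equation}
The receiver decodes block $\ell$ to $\hat\jmath_\ell$ and outputs $\hat x_\ell=L\hat\jmath_\ell$, so that
\begin{equation}\label{err}
|\hat x_\ell-x_\ell|\le L\big(|\hat\jmath_\ell-r_\ell(\bx)|+1\big).
\end{equation}

First take $L=\lceil10/\gamma\rceil$ and the unary code. For large $k$ we have $4\Delta\le\gamma k/2$, so \eqref{sens} is at most $(\frac12+\gamma)k$. By \eqref{unary} and \eqref{err}, the mean squared error of each count is at most $L^2$ times a constant depending on $p$. This finishes (c).

Next take $L=\lceil\sqrt k\,\rceil$, for which \eqref{sens} is $\frac k2+O(\sqrt{k\ln k})$. With the unary code the scheme is accurate, which finishes (a).

For (b), keep this $L$, choose $R'\in(R,C)$, and let $n_0=\lfloor R^{-1}\log_2(N+1)\rfloor$. For large $N$ we have $2^{R'n_0}\ge M+1$ and $2^{n_0}\ge N$. We may then take $g$ to be the first $M+1$ words of the code in \eqref{gw}. The block length is $kn_0$, so the rate is at least $R$. The bound \eqref{tail} follows from \eqref{gw} and \eqref{err}.
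\end{proof}

Algorithm~\ref{alg} collects the construction. Its rounding stage takes $O(k^3)$ arithmetic operations.

\begin{algorithm}
\caption{Joint encoding of $k$ counts}\label{alg}
\begin{algorithmic}[1]
\State Offline, fix $L$, a table as in Lemma~\ref{lem3}, and a Gray code $g$ on $[0:\lceil N/L\rceil]$.
\State Given $\bx$, find the first $a$ satisfying \eqref{T1}--\eqref{T4}.
\State Encode each coordinate of $\lfloor(\bx+\bth_a)/L\rfloor$ with $g$, and transmit the $k$ blocks. The index $a$ is not sent.
\State At the receiver, decode each block and multiply by $L$.
\end{algorithmic}
\end{algorithm}

In \cite{RV}, privacy is measured after decoding, which can only lower the loss. In that model the encoder takes values in a code $\mathcal C\subseteq\{0,1\}^n$, the receiver releases only the ML codeword of $\mathcal C$, and the estimate is computed from this codeword. We call the privacy loss of the released codeword the \emph{decoded loss}. Ties are broken either uniformly at random or by a fixed ordering of $\mathcal C$. The linear growth in $k$ persists for every code, and for Hamming codes so does the constant.

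\begin{theorem}\label{decoded}
Let $k\ge2$. For any choice of codes, an accurate scheme has decoded loss at least $\frac{k+1}2\ln\frac1Z-\ln2$. Among accurate schemes that use Hamming codes, the least decoded loss lies between $\frac{k-3}2\lambda$ and $(\frac k2+O(\sqrt{k\ln k}))\lambda$.
\end{theorem}

\begin{proof}
By Step 1 above, for large $N$ there are neighbors whose codewords $\bu,\bv$ are at distance $m\ge(k+1)/2$.

Let $\varphi(\mathbf e)$ be the probability that $\bu\oplus\mathbf e$ is decoded to $\bu$. Suppose that $\bu$ is a nearest codeword and the received word moves one step toward $\bu$. Then $\bu$ remains nearest, and no new codeword becomes nearest. Hence $\varphi$ is nonincreasing in each coordinate.

Let $J$ be the weight of $\mathbf e$ on the $m$ positions where $\bu$ and $\bv$ differ. The conditional law of $\mathbf e$ given $J$ is the same whether $\bu$ or $\bv$ is sent. The function $\psi(j)=\mathbb E[\varphi(\mathbf e)|J=j]$ is nonincreasing and vanishes for $j>m/2$. With $J\sim\mathrm{Bin}(m,p)$ and $h(j)=e^{\lambda(2j-m)}$, we obtain
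\begin{align*}
\frac{\Pr\{\bu\text{ decoded}\,|\,\bv\}}{\Pr\{\bu\text{ decoded}\,|\,\bu\}}
&=\frac{\mathbb E[\psi(J)h(J)\,|\,J\le m/2]}{\mathbb E[\psi(J)\,|\,J\le m/2]}\\
&\le\mathbb E[h(J)\,|\,J\le m/2]\\
&\le2\,\mathbb E\sqrt{h(J)}=2Z^m.
\end{align*}
The first inequality is Chebyshev's association inequality, as $h$ is increasing. The second uses $\Pr\{J\le m/2\}\ge\frac12$ and $h\le1$ on this event. This proves the first claim.

For a Hamming code we use, as in \cite{RV}, the complement of $\bu$, which is a codeword. Every $\by$ decoded to it satisfies $d_H(\by,\bu)\ge n-1$ and $d_H(\by,\bv)\le n-m+1$. The decoded loss is therefore at least $(m-2)\lambda\ge\frac{k-3}{2}\lambda$.

For the upper bound, take a scheme from Theorem~\ref{main}(b), and pad $\bc(\bx)$ with zeros to the next Hamming length $n$. Transmit the Hamming codeword $\tilde\bc(\bx)$ within distance one of $\bc(\bx)$. This raises the sensitivity by at most two, so the decoded loss is at most $(d(\bc)+2)\lambda$. Each decoding region is a ball of radius one, and hence, for every codeword $\bw$,
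\[
\Pr\{\bw\text{ decoded}\,|\,\tilde\bc(\bx)\}\le(n+1)e^{2\lambda}\Pr\{\by=\bw\,|\,\bc(\bx)\}.
\]
Applying the original estimator to the decoded word thus multiplies its error probabilities by at most $(n+1)e^{2\lambda}$. For fixed $k$ this factor is $O(\log N)$, while by \eqref{tail} an error above $\alpha N$ has probability $O(N^{-\kappa})$. The new scheme is accurate.
\end{proof}

The following corollaries are proved in Appendix~\ref{AppD}. The first gives a saving for moderate $k$, where the error terms in \eqref{sens} are large.

\begin{corollary}\label{small}
For every $k\ge1$ we have $\epsilon_k^*\le\lceil2k/3\rceil\lambda$, with equality for $k\le6$.
\end{corollary}

\begin{corollary}\label{dmc}
Let $W$ be a discrete memoryless channel with at least two inputs, positive transition probabilities and distinct rows. Put $D(\sigma,\sigma')\triangleq\max_y\ln\frac{W(y|\sigma)}{W(y|\sigma')}$ and
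\[
\lambda_W\triangleq\min_{\sigma\ne\sigma'}\frac{D(\sigma,\sigma')+D(\sigma',\sigma)}2.
\]
For deterministic encoding of $k\ge2$ counts over $W$, with no constraint on the rate, \eqref{mainbd} holds with $\lambda_W$ in place of $\lambda$.
\end{corollary}

\begin{corollary}\label{sparse}
Let $2\le s\le k$, and require privacy only for neighbors that differ in at most $s$ counts. The least loss of an accurate scheme over the BSC is then
\[
\Big(\min\Big\{s,\frac k2\Big\}+O(\sqrt{s\ln s})\Big)\lambda.
\]
\end{corollary}

Thus separate Gray codes are asymptotically optimal when an individual affects many counts but at most half of them. Beyond that point the optimal loss, to first order, stops growing.

\begin{remark}
Approximate DP does not remove the obstruction. For codewords $\bu,\bv$ at distance $m\ge(k+1)/2$, the event $d_H(\by,\bu)<d_H(\by,\bv)$ has probability at least $1-Z^m$ under $\bu$ and at most $Z^m$ under $\bv$. If the channel output is $(\epsilon,\delta)$-differentially private, then $1-\delta\le(1+e^\epsilon)Z^m$. For fixed $p$ and $\delta<1$, an accurate scheme therefore has $\epsilon=\Omega(k)$ as $k\to\infty$.
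\end{remark}

\section{Conclusion}

When $k$ counts are encoded deterministically and protected only by a BSC, vanishing worst-case relative error costs asymptotically $\lambda/2$ per count in privacy loss. This is half the cost of separate Gray codes, and it can be achieved at any rate below capacity. A loss per count smaller by a fixed amount forces errors proportional to the size of the dataset. Injected noise, by contrast, can reach any positive loss with error independent of that size.

Three questions remain open: the second-order term in \eqref{mainbd}, the best constant in Theorem~\ref{decoded} over all codes, and the least loss of an encoder that reads the records themselves when $N$ is polynomial in $k$.

\appendices

\section{Proof of Lemma \ref{lem1}}\label{AppA}

Let $V$ be uniform on $[0,1)$. For $\bz\in[0,N]^k$, put
\[
\bX_\bz\triangleq\lfloor\bz+V\one\rfloor\in[0:N]^k.
\]
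As $V$ increases, each coordinate rises by one at most once. Hence $\bX_\bz$ takes at most $k+1$ values, any two of them are neighbors, and one of them is $\lfloor\bz\rfloor$. For a position $i\in[1:n]$ and a symbol $\sigma\in\mathcal X$, define
\[
\mu_{i,\sigma}(\bz)\triangleq\Pr\{c_i(\bX_\bz)=\sigma\}.
\]
These functions are continuous, because $\Pr\{\bX_\bz\ne\bX_{\bz'}\}\le\|\bz-\bz'\|_1$.

Let $\bX,\bX'$ be independent copies of $\bX_\bz$. They coincide with probability at least $\frac1{k+1}$, so
\begin{equation}\label{plotkin}
\sum_{i=1}^n\Pr\{c_i(\bX)\ne c_i(\bX')\}\le d\Pr\{\bX\ne\bX'\}\le\frac{dk}{k+1}.
\end{equation}
For every $\sigma$, the $i$th summand is at least $2\mu_{i,\sigma}(\bz)(1-\mu_{i,\sigma}(\bz))$.

Choose thresholds $\frac12<\tau_1<\cdots<\tau_{2d}=\tau<1$ so close to $\frac12$ that
\begin{equation}\label{tau}
4\tau(1-\tau)>\frac k{k+1},\qquad\frac d{1-\tau}<2d+1.
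\end{equation}
Define the relatively open sets
\[
\cU_j\triangleq\{\bz:\mu_{i,\sigma}(\bz)\ne\tau_j\text{ for all }i,\sigma\}.
\]

Suppose that some $\bz$ lies in none of them. For each $j$ there is then a pair $(i_j,\sigma_j)$ with $\mu_{i_j,\sigma_j}(\bz)=\tau_j$. At any position, at most one symbol has probability above $\frac12$. Since the thresholds are distinct, so are the positions $i_1,\ldots,i_{2d}$. They contribute at least $2d\cdot2\tau(1-\tau)>\frac{dk}{k+1}$ to the sum in \eqref{plotkin}, a contradiction. The sets therefore cover the cube.

For $\bz\in\cU_j$, let the $i$th symbol of $\bw_j(\bz)$ be the unique $\sigma$ with $\mu_{i,\sigma}(\bz)>\tau_j$ if there is one, and a fixed default symbol otherwise. By continuity and the definition of $\cU_j$, this map is locally constant.

Finally, let $\bx=\lfloor\bz\rfloor$. If $\bc(\bx)$ and $\bw_j(\bz)$ differ at position $i$, then $\mu_{i,c_i(\bx)}(\bz)\le\tau_j$, and so $\Pr\{c_i(\bX_\bz)\ne c_i(\bx)\}\ge1-\tau$. The sum of these probabilities over all $i$ is $\mathbb E\,d_H(\bc(\bX_\bz),\bc(\bx))\le d$. By \eqref{tau}, there are at most $2d$ such positions.

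\section{Proof of Lemma \ref{lem2}}\label{AppB}

Take the sets and maps of Lemma~\ref{lem1}.

\emph{Proof of \eqref{conv1}.} As $2d\le k$, we may add empty sets and apply the Hex theorem. Some $\cU_j$ contains a path from $z_j=0$ to $z_j=N$. Along it, $\bw_j$ is a constant word $\bw$. For each $v\in[0:N]$, choose a point $\bz$ of the path with $z_j=v$, and put $\bx^{(v)}=\lfloor\bz\rfloor$. Then $x_j^{(v)}=v$ and $d_H(\bc(\bx^{(v)}),\bw)\le2d$. By \eqref{lr},
\begin{align*}
&\sum_{v=0}^N\Pr\{|\hat x_j-v|\le t\,|\,\bx^{(v)}\}\\
&\qquad\le e^{2d\lambda}\sum_{v=0}^N\Pr\{|\hat x_j-v|\le t\,|\,\bw\text{ sent}\}\\
&\qquad\le e^{2d\lambda}(2t+1),
\end{align*}
because an interval of length $2t$ contains at most $2t+1$ integers. The smallest term on the left gives \eqref{conv1}.

\emph{Proof of \eqref{conv2}.} Shrink the open cover to a cover by closed sets $\mathcal K_j\subseteq\cU_j$. Label the words of $\{0,1\}^n$ by distinct real numbers. The label of $\bw_j(\bz)$ is continuous on $\mathcal K_j$, so by Tietze's theorem it extends to a continuous $F_j:[0,N]^k\to\mathbb R$. Let $F=(F_1,\ldots,F_{2d})$.

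If $F(\bz)=\bv$ and $\bz\in\mathcal K_j$, then $\bw_j(\bz)$ is the word labeled $v_j$. Consequently, every fiber $\mathcal S$ of $F$ has the following property:
\begin{itemize}
\item[$(*)$] The codewords $\bc(\lfloor\bz\rfloor)$, $\bz\in\mathcal S$, lie in a union of at most $2d$ Hamming balls of radius $2d$.
\end{itemize}

To find a large fiber, we transport the Gaussian measure to the cube as in \cite{Klartag}. Let $\Phi$ be the standard normal distribution function, and let $T(\boldsymbol\xi)=(N\Phi(\xi_1),\ldots,N\Phi(\xi_k))$. This map sends $\nu_k$ to the uniform distribution on the cube and is $N/\sqrt{2\pi}$-Lipschitz. Put $\rho=\alpha N\sqrt k$ and $s=\alpha\sqrt{2\pi k}$. Applying \eqref{waist} to $F\circ T$ gives a fiber $\mathcal S$ of $F$ with
\begin{align}
N^{-k}\,\mathrm{vol}(\mathcal S+\rho B_k)&\ge\nu_{2d}(sB_{2d})\nonumber\\
&\ge\big(2\alpha e^{-\pi\alpha^2}\big)^{2d}\ge\alpha^{2d}.\label{vol}
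\end{align}
The second inequality holds because $sB_{2d}$ contains the cube $[-\alpha\sqrt{2\pi},\alpha\sqrt{2\pi}]^{2d}$, and the third because $\alpha\le\frac14$.

Let $\mathcal P$ be a maximal subset of $\{\lfloor\bz\rfloor:\bz\in\mathcal S\}$ with pairwise Euclidean distances greater than $2\rho$. Since $\|\bz-\lfloor\bz\rfloor\|_2\le\sqrt k\le\rho$, the balls of radius $4\rho$ about $\mathcal P$ cover $\mathcal S+\rho B_k$. Each has volume at most
\[
\big(4\rho\sqrt{2\pi e/k}\big)^k\le(17\alpha N)^k.
\]
By \eqref{vol}, $|\mathcal P|\ge17^{-k}\alpha^{2d-k}$.

The events $\|\hat\bx-\bx\|_2\le\rho$, $\bx\in\mathcal P$, are disjoint. By $(*)$, we can split $\mathcal P$ into at most $2d$ classes, each having its codewords within distance $2d$ of one word. Comparing each class with its word through \eqref{lr} gives
\[
\sum_{\bx\in\mathcal P}\Pr\{\|\hat\bx-\bx\|_2\le\rho\,|\,\bx\}\le2d\,e^{2d\lambda}.
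\]
Dividing by $|\mathcal P|$ proves \eqref{conv2}.

\section{Proof of Lemma \ref{lem3}}\label{AppC}

Fix $\bx$ and $a$, and condition on $\bth_1,\ldots,\bth_{a-1}$. The coordinates of $\br_a(\bx)$ are independent. The $\ell$th takes values in $\{\lfloor x_\ell/L\rfloor,\lceil x_\ell/L\rceil\}$ and has mean $x_\ell/L$. Each test concerns a sum of $k$ independent variables, each confined to an interval of length one. For \eqref{T2}, this uses $L\ge2$. The means of these sums are as follows.
\begin{itemize}
\item In \eqref{T1}, the mean is $\sum_\ell2f_\ell(1-f_\ell)\le k/2$, where $f_\ell$ is the fractional part of $x_\ell/L$.
\item In \eqref{T2}, the mean is $2k/L$.
\item In \eqref{T3}, the inner product has mean zero.
\item In \eqref{T4}, the $\ell$th coordinate of $\br_b(\bx)$ is an endpoint of $[\lfloor x_\ell/L\rfloor,\lceil x_\ell/L\rceil]$. The distance to an endpoint is affine on this interval, so the mean is $\|\bx/L-\br_b(\bx)\|_1$.
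\end{itemize}
There are at most $k+3$ one-sided conditions. By Hoeffding's inequality, the conditional probability that $a$ is not admissible at $\bx$ is at most
\[
(k+3)e^{-2\Delta^2/k}=\frac1{2L}.
\]
Admissibility of $a$ depends only on $\bth_1,\ldots,\bth_a$. Hence all $k$ indices fail at $\bx$ with probability at most $(2L)^{-k}$. The tests depend on $\bx$ only modulo $L$. A union bound over the $L^k$ residues proves the first claim.

Now fix a good table and neighbors $\bx,\bx'$. For each $\ell$, the numbers $x_\ell/L$ and $x'_\ell/L$ lie in a common interval $[j,j+1]$ with $j\in\mathbb Z$, and so do their roundings. This gives the $\ell_\infty$ bound. The bound \eqref{bal} follows from \eqref{T3} at both points and $\|\bx-\bx'\|_1\le k$.

It remains to prove \eqref{half}. Let $a$ and $b$ be the indices selected at $\bx$ and $\bx'$, and assume by symmetry that $b\le a$. Both $\br_b(\bx)$ and $\br_b(\bx')$ lie coordinatewise between $\br_b(\bx'-\one)$ and $\br_b(\bx'+\one)$. By \eqref{T2} at $\bx'$,
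\begin{equation}\label{same}
\|\br_b(\bx)-\br_b(\bx')\|_1\le s_b(\bx')\le\frac{2k}L+\Delta.
\end{equation}
This settles the case $a=b$. If $b<a$, then \eqref{T4} at $\bx$, followed by the triangle inequality, gives
\begin{align*}
&\|\br_a(\bx)-\br_b(\bx')\|_1\\
&\quad\le\|\br_a(\bx)-\br_b(\bx)\|_1+s_b(\bx')\\
&\quad\le\|\bx/L-\br_b(\bx)\|_1+\Delta+s_b(\bx')\\
&\quad\le\|\bx'/L-\br_b(\bx')\|_1+\frac kL+\Delta+2s_b(\bx')\\
&\quad\le\frac k2+\frac{5k}L+4\Delta.
\end{align*}
The last line uses \eqref{T1} at $\bx'$ and \eqref{same}.

\section{Proofs of the Corollaries}\label{AppD}

\emph{Corollary~\ref{small}.} For three counts, we adapt the quantizer of Conway and Sloane for the checkerboard lattice \cite{CS}. Round $\bx/3$ to the nearest integer vector. If its coordinate sum is odd and $\bx\notin3\mathbb Z^3$, round the first noninteger coordinate of $\bx/3$ the other way. Call the result $\br(\bx)$.

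For neighbors, $\|\br(\bx)-\br(\bx')\|_\infty\le1$ as before. If both coordinate sums are even, the $\ell_1$ distance is even and hence at most two. If the sum of $\br(\bx)$ is odd, then $\bx=3\br(\bx)$. The integer vector nearest to $\bx'/3$ is then $\br(\bx)$, and the distance is at most one. With unary codes, three counts can thus be sent accurately with sensitivity two. Grouping the counts in threes, and encoding the remainder separately, gives $\lceil2k/3\rceil$.

For $k=1$ this is optimal, since a constant encoder is not accurate. For $k\in\{2,3,4,6\}$ it matches \eqref{mainbd}.

For $k=5$, suppose that the sensitivity is at most $d=3$, and repeat Appendix~\ref{AppA} with only five thresholds. We claim that the five sets cover the cube when the thresholds are close enough to $\frac12$. Otherwise, compactness gives a point $\bz$ and five distinct positions $i$ with $\mu_{i,0}(\bz)=\frac12$. They contribute $\frac52=\frac{dk}{k+1}$ to \eqref{plotkin}, so equality holds throughout. Then $\bX_\bz$ takes six values whose codewords are at pairwise distance exactly three. This is impossible, because the three distances among any three binary words have an even sum. The claim follows, and the proof of \eqref{conv1} applies. Sensitivity three therefore does not allow an accurate scheme.

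\emph{Corollary~\ref{dmc}.} Over $W$, the privacy loss is the maximum of $\sum_iD(c_i(\bx),c_i(\bx'))$ over ordered pairs of neighbors. Averaging over the two orders shows that it is at least $\lambda_Wd(\bc)$. Lemma~\ref{lem1} holds for any finite alphabet, and \eqref{lr} holds with $\max_{\sigma,\sigma'}D(\sigma,\sigma')<\infty$ in place of $\lambda$. So does \eqref{conv1}, and Step 1 of Theorem~\ref{main} gives the lower bound.

For the upper bound, let $\sigma,\sigma'$ attain $\lambda_W$. Use \eqref{enc} with $L=\lceil\sqrt k\,\rceil$ and the unary code $g(j)=\sigma^j(\sigma')^{M-j}$. The scheme is accurate, since \eqref{unary} holds with $Z=\sum_y\sqrt{W(y|\sigma)W(y|\sigma')}<1$. If $\br(\bx)-\br(\bx')$ has $m_+$ entries equal to $1$ and $m_-$ entries equal to $-1$, the loss for this pair is
\begin{multline*}
m_+D(\sigma,\sigma')+m_-D(\sigma',\sigma)\\
\le\lambda_W\big(m_++m_-+|m_+-m_-|\big).
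\end{multline*}
Now apply \eqref{half} and \eqref{bal}.

\emph{Corollary~\ref{sparse}.} Separate unary codes give loss $s\lambda$. If $s>k/2$, Theorem~\ref{main} gives $(\frac k2+O(\sqrt{s\ln s}))\lambda$. This proves the upper bound.

For the lower bound, we may assume that $s$ exceeds an absolute constant. Let $j\in[2:k]$ be the largest dimension for which the right-hand side of \eqref{half}, with $j$ counts and $L=\lceil\sqrt j\,\rceil$, is at most $s$. Then
\[
j\ge\min\{k,2s\}-O(\sqrt{s\ln s}).
\]
By Lemma~\ref{lem3}, the map $\bx\mapsto(\br(\bx),0,\ldots,0)$ sends neighbors in $[0:N]^j$ to vectors in $[0:\lceil N/L\rceil]^k$ that satisfy \eqref{adj} and differ in at most $s$ counts. Compose it with an accurate scheme for the restricted problem, and multiply the first $j$ estimates by $L$. The result is an accurate scheme for $j$ counts with unrestricted neighbors and no larger loss. By Theorem~\ref{main}, this loss is at least $\frac{j+1}2\lambda$.

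\begin{thebibliography}{99}

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.

\bibitem{LS} D.~Liu and O.~Simeone, ``Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~1, 2021.

\bibitem{VS} M.~Varasteh and P.~Sharifi, ``Privacy via modulation rotation and inter-symbol interference,'' arXiv:2601.12394, 2026.

\bibitem{RV} B.~Rassouli and M.~Varasteh, ``Differential privacy over Hamming codes,'' arXiv:2606.27849, 2026.

\bibitem{RV2} B.~Rassouli and M.~Varasteh, ``Differentially private consistent release of counting queries,'' arXiv:2607.10952, 2026.

\bibitem{ALP} M.~Aum\"uller, C.~J. Lebeda, and R.~Pagh, ``Representing sparse vectors with differential privacy, low error, optimal space, and fast access,'' \emph{J. Privacy and Confidentiality}, vol.~12, no.~2, 2022.

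\bibitem{LP} D.~R. Lolck and R.~Pagh, ``Shannon meets Gray: Noise-robust, low-sensitivity codes with applications in differential privacy,'' in \emph{Proc. SODA}, 2024, pp.~1050--1066.

\bibitem{FW} D.~Fathollahi and M.~Wootters, ``Improved construction of robust Gray code,'' arXiv:2401.15291, 2024.

\bibitem{GW} V.~Guruswami and H.-P. Wang, ``Capacity-achieving Gray codes,'' arXiv:2406.17669, 2024.

\bibitem{CFGWY} R.~Con, D.~Fathollahi, R.~Gabrys, M.~Wootters, and E.~Yaakobi, ``Robust Gray codes approaching the optimal rate,'' arXiv:2406.17689, 2024.

\bibitem{HT} M.~Hardt and K.~Talwar, ``On the geometry of differential privacy,'' in \emph{Proc. STOC}, 2010.

\bibitem{Plotkin} M.~Plotkin, ``Binary codes with specified minimum distance,'' \emph{IRE Trans. Inf. Theory}, vol.~6, no.~4, 1960.

\bibitem{Gale} D.~Gale, ``The game of Hex and the Brouwer fixed-point theorem,'' \emph{Amer. Math. Monthly}, vol.~86, no.~10, 1979.

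\bibitem{Gromov} M.~Gromov, ``Isoperimetry of waists and concentration of maps,'' \emph{Geom. Funct. Anal.}, vol.~13, 2003.

\bibitem{Klartag} B.~Klartag, ``Convex geometry and waist inequalities,'' \emph{Geom. Funct. Anal.}, vol.~27, 2017, arXiv:1608.04121.

\bibitem{SZ} M.~Saks and S.~Zhou, ``$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$,'' \emph{J. Comput. Syst. Sci.}, vol.~58, no.~2, 1999.

\bibitem{VW1} J.~Vander Woude, P.~Dixon, A.~Pavan, J.~Radcliffe, and N.~V. Vinodchandran, ``Geometry of rounding,'' arXiv:2211.02694, 2022.

\bibitem{VW2} J.~Vander Woude, P.~Dixon, A.~Pavan, J.~Radcliffe, and N.~V. Vinodchandran, ``Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma,'' arXiv:2304.04837, 2023.

\bibitem{CSV} C.~L. Canonne, F.~E. Su, and S.~P. Vadhan, ``The randomness complexity of differential privacy,'' in \emph{Proc. ITCS}, 2025.

\bibitem{GKKM} S.~Ghentiyala, P.~Kamath, R.~Kumar, and P.~Manurangsi, ``Overcoming the randomness-utility trade-off in answering differentially private linear queries,'' arXiv:2609.02880, 2026.

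\bibitem{CS} J.~H. Conway and N.~J.~A. Sloane, ``Fast quantizing and decoding algorithms for lattice quantizers and codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~2, 1982.

\end{thebibliography}

\end{document}
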